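# On the limit of the central path in the Lovász theta and Max-Cut relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halická, de Klerk, and Roos showed that the central path of a semidefinite program may miss the analytic center of the optimal set, and asked for which classes of problems this cannot happen. We settle the question for the weighted Lovász theta problem in its standard trace formulation: the primal central path converges to the analytic center for all nonnegative vertex weights if and only if the graph is perfect. For the Max-Cut relaxation, convergence to the analytic center always holds on at most five vertices and can fail for a weighted graph on six. In both families there are unweighted graphs whose optimal set is a segment and whose central path ends arbitrarily close to an endpoint, relative to the length of the segment.

**Key words.** semidefinite optimization, central path, analytic center, Lovász theta function, perfect graph, Max-Cut

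**AMS subject classifications.** 90C22, 90C51, 05C17

## 1. Introduction

When an optimization problem has several optimal solutions, the central path selects one of them. In linear optimization it selects the analytic center. Halická, de Klerk, and Roos [11] showed that this rule fails in semidefinite optimization (SDO), and asked which subclasses of SDO retain it.

Their counterexamples have constraints designed for the purpose. In the standard relaxations of combinatorial optimization the constraints are prescribed, and only a graph and its weights can be chosen. One might hope to recover the rule there. We determine exactly for which graphs it holds for the weighted Lovász theta problem: they are the perfect graphs. The smallest failure is the pentagon. With vertex weights $2,6,8,4,1$ in cyclic order, its optimal set is a segment, and the central path ends at the point with barycentric coordinate $2-\sqrt{11/5}\approx0.517$.

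We also find the least number of vertices for which the rule fails for the Max-Cut relaxation. For both problems we determine, up to a factor of two along infinite families, how close to an endpoint of an optimal segment the path can end.

### 1.1. The central path and its limit

Consider the primal-dual pair

$$\min\{C\bullet X: A_i\bullet X=b_i\ \forall i,\ X\succeq0\},\qquad \max\Big\{b^Ty: S=C-\sum_i y_iA_i\succeq0\Big\},$$

with symmetric matrices of order $n$ and $M\bullet N=\operatorname{tr}(MN)$. We assume that the $A_i$ are linearly independent and that both problems are strictly feasible. For $\mu>0$, the *$\mu$-center* is the unique feasible pair with $X(\mu)S(\mu)=\mu I$. An optimal pair is *strictly complementary* if its ranks add up to $n$. The *analytic center* is the primal optimal solution of maximal rank whose positive eigenvalues have the largest product.

**Lemma 1.1** (see [8, 11, 14]). *As $\mu\downarrow0$, the $\mu$-center converges to a pair $(X^*,S^*)$ in the relative interior of the optimal set. If a strictly complementary pair exists, then $X^*$ is the analytic center.*

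Later work has described $X^*$ through auxiliary problems. It is the analytic center of a certain subset of the optimal set [12], and it solves a convex problem given by Sporre and Forsgren [16]. Da Cruz Neto, Ferreira, and Monteiro [5] treat the case where the degenerate blocks are $O(\sqrt\mu)$. The paper [12] also gives sufficient conditions for convergence to the analytic center, which cover convex quadratically constrained problems. A variant of the example of [11] appears in [17].

Failure of strict complementarity has been studied by de Carli Silva and Tunçel [6] for Max-Cut, and by Pataki [15] in general. That failure alone does not move the limit away from the analytic center. To our knowledge, no example of a displaced limit has been given for either of our two relaxations.

We will use the dual gap $\eta(\mu)$, the difference between the optimal value and $b^Ty(\mu)$. For every primal optimal $\hat X$,

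$$0\le\eta(\mu)=\hat X\bullet S(\mu)\le n\mu. \tag{1}$$

We write $f\asymp g$ if $f/g$ stays between two positive constants as $\mu\downarrow0$. The next lemma is in the spirit of the criterion for strict complementarity in [12].

**Lemma 1.2.** *There is a number $\alpha$ such that $\det S(\mu)\asymp\mu^\alpha$ and $\eta(\mu)/\mu\to\alpha$. If no strictly complementary pair exists, then $\alpha>\operatorname{rank}X^*$.*

*Proof.* The function $\det S(\mu)$ is positive and semialgebraic, so it has a convergent Puiseux expansion at $0$ (cf. [2]). Let $\alpha$ be its leading exponent. Then

$$\eta'(\mu)=-b^Ty'(\mu)=X(\mu)\bullet S'(\mu)=\mu\frac{d}{d\mu}\ln\det S(\mu)\to\alpha,$$

and hence $\eta/\mu\to\alpha$.

Let $r=\operatorname{rank}X^*$, and take an orthonormal basis that diagonalizes both $X^*$ and $S^*$. By (1), $r$ diagonal entries of $S(\mu)$ are $O(\mu)$. Without strict complementarity, a further diagonal entry tends to zero. Hadamard's inequality then gives $\det S(\mu)=o(\mu^r)$. $\square$

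We speak of a *segment problem* if the primal optimal set is the segment between two rank one matrices $X_1,X_2$ with different ranges. In that case

$$X^*=p_1X_1+p_2X_2,\qquad p_1,p_2>0,\quad p_1+p_2=1,$$

and we call $\min(p_1,p_2)$ the *balance*. Along the segment, the product of the two positive eigenvalues is proportional to $p_1p_2$. Thus $X^*$ is the analytic center exactly when the balance is $1/2$.

By (1) we have $X_i\bullet X(\mu)^{-1}\le n$, so $X_i\preceq nX(\mu)$. Passing to the limit shows that every segment problem of order $n$ satisfies

$$\min(p_1,p_2)\ge 1/n. \tag{2}$$

### 1.2. The theta problem

Let $G=(V,E)$ be a graph, let $w\ge0$ be a nonzero vector of vertex weights, and put $u_i=\sqrt{w_i}$. The *theta problem* [10, 13] is

$$\vartheta(G,w)=\max\{u^TZu:\ \operatorname{tr}Z=1,\ Z_{ij}=0\ (ij\in E),\ Z\succeq0\}. \tag{3}$$

Its dual minimizes $\theta$ subject to $R=\theta I-uu^T+Y\succeq0$, where $Y$ is symmetric and supported on the edges. Both problems are strictly feasible, and $\eta=\theta(\mu)-\vartheta(G,w)$. Multiplying $w$ by a positive scalar only reparametrizes the primal central path.

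If $w>0$, we put $W=\operatorname{Diag}(w)$, $X=W^{-1/2}ZW^{-1/2}$, and $S=W^{1/2}RW^{1/2}$. This congruence preserves the central path and the analytic center. After rescaling $Y$, the pair becomes

$$\max\{w^TXw: W\bullet X=1,\ X_{ij}=0\ (ij\in E),\ X\succeq0\},\qquad S=\theta W-ww^T+Y. \tag{4}$$

A nonempty stable set $K$, with indicator vector $\mathbf 1_K$, gives the feasible matrix $X_K=\mathbf 1_K\mathbf 1_K^T/w(K)$. Its value is $w(K)=\sum_{i\in K}w_i$.

A *blow-up* of a graph replaces each vertex by a nonempty stable set of copies, and joins two copies when their originals are adjacent.

**Lemma 1.3.** *Let $H$ be a graph with weights $w>0$. Let $(G',w')$ be either*

1. *a graph containing $H$ as an induced subgraph, with $w$ extended by zeros, or*
2. *for integral $w$, the blow-up of $H$ with $w_i$ copies of vertex $i$, with unit weights.*

*Then there is a matrix $U$ with orthonormal columns such that $Z\mapsto UZU^T$ carries the optimal set, the analytic center, and the limit of the central path for $(H,w)$ to those for $(G',w')$. Strict complementarity holds for both problems or for neither.*

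*Proof.* Let the $i$th column of $U$ be the $i$th unit vector in the first case, and the normalized indicator of the copies of $i$ in the second. Then $Uu=u'$, and the projection $\Pi=I-UU^T$ vanishes on the edges of $G'$. Given the $\mu$-center $(Z,R,\theta)$ for $H$, set

$$Z'=\gamma\Big(UZU^T+\frac\mu\theta\Pi\Big),\qquad R'=URU^T+\theta\Pi,\qquad \gamma=\Big(1+\frac\mu\theta\operatorname{tr}\Pi\Big)^{-1}.$$

These matrices are feasible for $G'$, and $Z'R'=\gamma\mu I$. The central path for $G'$ therefore has the limits $UZ^*U^T$ and $UR^*U^T+\vartheta(H,w)\Pi$.

By complementarity, every optimal $Z'$ satisfies $\Pi Z'=0$. So the optimal solutions for $G'$ are the matrices $UZU^T$ with $Z$ optimal for $H$. The map preserves positive eigenvalues, and the rank of the dual limit grows by the number of added vertices. $\square$

## 2. Counterexamples

A graph is *perfect* if the chromatic number of each induced subgraph equals its clique number. Our main result is the following.

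**Theorem 2.1.** *For a graph $G$ the following are equivalent.*

(a) *$G$ is perfect.*

(b) *For every nonzero $w\ge0$, problem (3) has a strictly complementary pair.*

(c) *For every nonzero $w\ge0$, the primal central path of (3) converges to the analytic center.*

(d) *For every blow-up of a nonempty induced subgraph of $G$, the primal central path of (3) with unit weights converges to the analytic center.*

The second result shows that the general bound (2) is sharp for theta problems up to a factor of two.

**Theorem 2.2.** *For every odd $n\ge5$ and every $\beta\in(2/n,1/2)$, there are positive weights on the complement of the $n$-cycle for which (3) is a segment problem with balance $\beta$. Among unweighted graphs for which (3) is a segment problem, the balances are dense in $[0,1/2]$.*

By the strong perfect graph theorem [3], every imperfect graph has an induced subgraph that is an odd cycle of length at least five (an *odd hole*) or the complement of one (an *odd antihole*). We construct counterexamples on both.

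### Odd antiholes

Let $n\ge5$ be odd, and let the nonadjacent pairs be $\{i,i+1\}$, with vertex indices modulo $n$. A feasible $X$ in (4) is then supported on the diagonal and on this cycle. The dual is a matrix completion problem on a cycle, which is governed by inequalities between angles [1]. We choose weights that make one such inequality tight, with two of the angles equal to zero.

Let $h_1,\dots,h_n\in\mathbb R^2$ and put $h_{n+1}=-h_1$. Suppose that these vectors and their arguments $\phi_i$ satisfy

$$h_i^Th_{i+1}=1\quad(1\le i\le n),\qquad 0=\phi_1=\phi_2<\phi_3=\phi_4<\phi_5<\dots<\phi_{n+1}=\pi. \tag{5}$$

**Proposition 2.3.** *With $w_i=1/(1+|h_i|^2)$, problem (4) is a segment problem with endpoints $X_1=X_{\{1,2\}}$ and $X_2=X_{\{3,4\}}$. The limit of its central path satisfies*

$$w_1w_2\,p_1(np_1-2)=w_3w_4\,p_2(np_2-2)>0. \tag{6}$$

*Proof.* We first find the optimal sets. Since $|h_1||h_2|=|h_3||h_4|=1$, we have $w_1+w_2=w_3+w_4=1$. The Gram matrix of the vectors $g_i=(-1)^iw_ih_i$ $(1\le i\le n)$ has diagonal entries $w_i(1-w_i)$. Its entries on the cycle are $-w_iw_{i+1}$; for the pair $\{n,1\}$ this uses that $n$ is odd. So this matrix is dual feasible with $\theta=1$, and the optimal value is $1$.

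By complementarity, an optimal $X$ satisfies

$$X_{i,i-1}g_{i-1}+X_{ii}g_i+X_{i,i+1}g_{i+1}=0\quad\text{for all }i. \tag{7}$$

Taking the determinant with $g_i$ shows that $X_{i,i+1}\det(g_i,g_{i+1})$ is independent of $i$. It vanishes for $i=1$, so $X_{i,i+1}=0$ for $i\ne1,3$. Since $g_1+g_2=g_3+g_4=0$, equation (7) now forces $X$ to lie on the stated segment.

Any dual optimal $S$ is the Gram matrix of vectors $(-1)^iw_i\tilde h_i$, where $\tilde h_1,\dots,\tilde h_n,-\tilde h_1$ have the same consecutive angles as in (5). Their directions trace a spherical path of length $\pi$ between two antipodal points. Such a path is a great semicircle, so $\operatorname{rank}S\le2$. Strict complementarity therefore fails, and $\alpha>2$ by Lemma 1.2.

Now let $(X,S,\theta)$ be the $\mu$-center. Fix $i$, put $j=i+1$, and let $\Delta$ be the principal minor of $X$ obtained by deleting $i$ and $j$. Jacobi's identity and the cofactor formula give

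$$\frac{S_{ii}S_{jj}-S_{ij}^2}{\mu^2}=\frac{\Delta}{\det X},\qquad \frac{S_{ij}}\mu=\frac{-X_{ij}\Delta+\prod_{l\ne i}X_{l,l+1}}{\det X}.$$

The two terms of the cofactor correspond to the two paths from $i$ to $j$ around the cycle. Eliminate $\Delta$, and substitute $S_{ii}=w_i(\theta-w_i)$ and $S_{ij}=-w_iw_j$. The result is

$$w_iw_jX_{ij}\big[\theta(\theta-w_i-w_j)X_{ij}-\mu\big]=\Gamma,\qquad \Gamma:=\frac{\mu^2\prod_lX_{l,l+1}}{\det X}. \tag{8}$$

The right-hand side does not depend on $i$. Dividing by $\mu$ and taking limits for $i=1$ and $i=3$, we find

$$w_1w_2\,p_1(\alpha p_1-1)=w_3w_4\,p_2(\alpha p_2-1)=\lim\Gamma/\mu.$$

The two factors $\alpha p_i-1$ have the same sign, and their sum is $\alpha-2>0$. Hence both are positive and $\Gamma\asymp\mu$.

For the other $n-2$ pairs, $h_i$ and $h_{i+1}$ are not parallel, so $w_i+w_j<1$. For these pairs (8) gives $|X_{ij}|\asymp\sqrt\mu$. The definition of $\Gamma$ then yields $\det X\asymp\mu^{n/2}$, and so $\det S=\mu^n/\det X\asymp\mu^{n/2}$. Thus $\alpha=n/2$, which proves (6). $\square$

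For example, take $n=5$ and

$$h_1=(\tfrac12,0),\quad h_2=(2,0),\quad h_3=\tfrac12(1,\sqrt5),\quad h_4=\tfrac13(1,\sqrt5),\quad h_5=(-2,\sqrt5).$$

Then $10w=(8,2,4,6,1)$. This is the pentagon of the introduction, with its vertices listed along the complementary cycle. Equation (6) becomes $5p_1^2-20p_1+9=0$, so $p_1=2-\sqrt{11/5}$. By Lemma 1.3, the same coefficient occurs for an unweighted graph on 21 vertices.

*Proof of Theorem 2.2.* For $c\in(0,1)$ take

$$h_1=(c,0),\qquad h_2=(1/c,0),\qquad h_3=h_4=(c,\sqrt{1-c^2}).$$

Choose the remaining even-indexed vectors so that $h_4,h_6,\dots,h_{n-1}$ are unit vectors with strictly increasing arguments below $\pi/2$. For odd $i$ with $5\le i\le n$, define $h_i$ by $h_i^Th_{i-1}=h_i^Th_{i+1}=1$.

This $h_i$ points along the altitude from $0$ of the triangle with vertices $0,h_{i-1},h_{i+1}$. The triangle is isosceles for $i<n$ and obtuse at $0$ for $i=n$. In both cases $\phi_{i-1}<\phi_i<\phi_{i+1}$, so (5) holds. Equation (6) reads

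$$\frac{p_2(np_2-2)}{p_1(np_1-2)}=\frac{4c^2}{(1+c^2)^2}.$$

As $c$ increases through $(0,1)$, the right-hand side increases through $(0,1)$. Hence $p_2$ increases continuously through $(2/n,1/2)$.

If $h_4,h_6,\dots,h_{n-1}$ are rational points of the unit circle, then all the weights are rational. This is possible for a dense set of values of $c$. Scaling the weights to integers, applying Lemma 1.3, and letting $n$ grow proves the second statement. $\square$

### Odd holes

Now let $G$ be the cycle $1,2,\dots,n$, where $n\ge5$ is odd. Put

$$t_1=\frac12,\qquad t_2=\dots=t_{n-2}=\frac1{2(n-3)},$$

so that $\sum_jt_j=1$. Let $w_n=1$ and $w_i=1/t_{i-1}+1/t_i$ for $i<n$, omitting the undefined terms $1/t_0$ and $1/t_{n-1}$. The stable sets $V_1=\{1,3,\dots,n-2\}$ and $V_2=\{2,4,\dots,n-1\}$ both have weight $\vartheta:=\sum_j1/t_j$.

**Proposition 2.4.** *With these weights, (4) is a segment problem with endpoints $X_1=X_{V_1}$ and $X_2=X_{V_2}$, and $p_1\ne p_2$.*

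*Proof.* **A dual solution.** For $x\in\mathbb R^n$ define

$$x_0=w^Tx/\vartheta,\qquad L_j(x)=(-1)^{j-1}(x_0-x_j-x_{j+1})\quad(1\le j\le n-2),$$

and define $\bar S\succeq0$ by

$$x^T\bar Sx=\vartheta\sum_j\frac{(L_j(x)-t_jx_n)^2}{t_j}. \tag{9}$$

We have $\sum_jL_j(x)=x_0-x_1-x_{n-1}$. Using this, (9) expands to $\vartheta x^TWx-(w^Tx)^2$ plus multiples of the products $x_ix_l$ with $il\in E$. So $\bar S$ is dual feasible with $\theta=\vartheta$, and $\vartheta$ is the optimal value.

The dual optimal solution is unique. Indeed, the difference $Y$ of two such solutions is supported on the edges and satisfies $Y\mathbf 1_{V_1}=Y\mathbf 1_{V_2}=0$. Row $n$ gives $Y_{n1}=Y_{n,n-1}=0$, and rows $1,2,\dots$ then give $Y_{12}=Y_{23}=\dots=0$. In particular $S(\mu)\to\bar S$.

The $n-2$ linear forms in (9) satisfy $\sum_j(-1)^{j-1}(L_j(x)-t_jx_n)/t_j=0$. Hence $\operatorname{rank}\bar S\le n-3$.

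**The primal solutions.** Let $(X,S,\theta)$ be the $\mu$-center. We also allow $\mu=0$, meaning any optimal solution; in that case the error terms in (10) and (12) vanish. Write $X$ as the Gram matrix of $v_1,\dots,v_n$, and put

$$v_0=\frac1\vartheta\sum_iw_iv_i,\qquad z_j=(-1)^{j-1}(v_0-v_j-v_{j+1}),\qquad\varepsilon=|v_n|^2.$$

The primal gap is $\bar S\bullet X=\vartheta\sum_j|z_j-t_jv_n|^2/t_j\le n\mu$. The equation $(SX)_{ii}=\mu$ reads $w_i(\theta|v_i|^2-\vartheta v_0^Tv_i)=\mu$, so $(v_0-v_i)^Tv_i=O(\mu)$. Since adjacent vertices have orthogonal vectors, we obtain

$$z_j=t_jv_n+O(\sqrt\mu),\qquad z_j^Tv_j=O(\mu),\qquad z_j^Tv_{j+1}=O(\mu). \tag{10}$$

By telescoping,

$$v_i-v_1=z_1+\dots+z_{i-1}\quad(i\in V_1),\qquad v_2-v_i=z_2+\dots+z_{i-1}\quad(i\in V_2). \tag{11}$$

Let $T_i=t_1+\dots+t_{i-1}$. Let $j'$ be the odd and $j''$ the even element of $\{j,j+1\}$. Applying (11) with $i=j'$ and then (10) gives

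$$z_j^Tv_1=-t_jT_{j'}\,\varepsilon+O(\sqrt{\varepsilon\mu}+\mu). \tag{12}$$

For $\mu=0$ and $j=2$, the left-hand side is $t_2v_n^Tv_1=0$. Thus $\varepsilon=0$, and all $z_j$ vanish. By (11) and $v_1^Tv_2=0$, the optimal set is the stated segment. Strict complementarity fails, so $\alpha>2$.

**The limit.** Let $\mu\downarrow0$, so that $\varepsilon\to0$. Consider $\xi=Xe_1-X_{11}\mathbf 1_{V_1}$, where $e_1$ is the first unit vector. We compute $\xi^TS\xi$ in two ways.

First, $SX=\mu I$ and $\mathbf 1_{V_1}^TS\mathbf 1_{V_1}=\vartheta\eta$. Since $X_{11}\to p_1/\vartheta$, this gives

$$\xi^TS\xi=X_{11}(\vartheta\eta X_{11}-\mu)=\frac{\mu}{\vartheta}\,p_1(\alpha p_1-1)+o(\mu). \tag{13}$$

Second, we have $\xi_1=\xi_2=\xi_n=0$, so (11) and (12) give $\xi=O(\varepsilon+\mu)$. Since $\bar S\mathbf 1_{V_1}=0$, we may evaluate $\xi^T\bar S\xi$ by putting $x=Xe_1$ in (9). This yields $\vartheta\sum_j(z_j^Tv_1)^2/t_j$. The error term in (12) is $o(\sqrt\mu)$, and $S\to\bar S$. Therefore

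$$\xi^TS\xi=\vartheta\kappa_1\varepsilon^2+o(\varepsilon^2+\mu),\qquad \kappa_1=\sum_jt_jT_{j'}^2>0. \tag{14}$$

Comparing (13) and (14) shows that $\vartheta^2\varepsilon^2/\mu\to p_1(\alpha p_1-1)/\kappa_1$.

So far we have used only that the $t_j$ are positive and sum to one. We may therefore repeat the argument after the relabeling $i\mapsto n-i$ $(i<n)$, which exchanges $V_1$ and $V_2$ and leaves $\varepsilon$ unchanged. This gives

$$\frac{p_1(\alpha p_1-1)}{\kappa_1}=\frac{p_2(\alpha p_2-1)}{\kappa_2},\qquad\kappa_2=\sum_jt_j(1-T_{j''})^2>0.$$

As $\alpha>2$, the equality $p_1=p_2=1/2$ would force $\kappa_1=\kappa_2$. But $T_{j''}\ge1/2$ for all $j$, so $\kappa_2\le1/4$. The numbers $T_{j'}$ with $j\ge2$ have mean $3/4$, so convexity gives $\kappa_1\ge\frac12(\frac34)^2>\frac14$. $\square$

*Proof of Theorem 2.1.* Induced subgraphs of perfect graphs are perfect. Hence Theorem A.1 in the appendix and Lemma 1.3 show that (a) implies (b), and also strict complementarity for the problems in (d). By Lemma 1.1, (b) implies (c) and (a) implies (d).

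If $G$ is imperfect, it has an induced odd hole or odd antihole. Proposition 2.4 and the proof of Theorem 2.2 provide positive rational weights on this subgraph for which the balance is less than $1/2$. Scale them to integers. The two cases of Lemma 1.3 then show that (c) and (d) fail. $\square$

### Examples for the Max-Cut relaxation

Up to an affine change of the objective, the Max-Cut relaxation is

$$\min\{C\bullet X:\ X_{ii}=1\ \forall i,\ X\succeq0\}, \tag{15}$$

where $C_{ij}$ is the weight of the edge $ij$. Dual slacks differ from $C$ by a diagonal matrix, and the diagonal of $C$ has no effect on $X(\mu)$ or $S(\mu)$. The dual optimal solution is unique, since a diagonal matrix $D$ with $DX^*=0$ is zero.

**Theorem 2.5.** *For every even $n\ge6$ and every $\beta\in(2/n,1/2)$, there are positive weights on the complete graph $K_n$ for which (15) is a segment problem with balance $\beta$. There are also simple unweighted graphs for which (15) is a segment problem with arbitrarily small balance.*

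*Proof.* Write $n=2k+2$ with $k\ge2$. In $\mathbb R^{k+1}$, with coordinates $0,\dots,k$, let $\ell=(k,1,\dots,1)^T$ and $x=(1,-1,\dots,-1)^T$. For $0<\rho<1$ take

$$C=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}\otimes\ell\ell^T.$$

A feasible $X$ has value zero exactly when its unit Gram vectors satisfy $kv_0+v_1+\dots+v_k=0$ in each half. This means that $v_1=\dots=v_k=-v_0$ in each half. So the optimal set is the segment between the two cut matrices generated by $(x,x)$ and $(x,-x)$. Call their limiting coefficients $p_+$ and $p_-$. The matrix $S^*=C$ has rank two, so $\alpha>2$.

By symmetry, $S(\mu)=C+I_2\otimes D$, where $D=\operatorname{Diag}(d_0,d,\dots,d)\to0$. By (1), $\eta=2\operatorname{tr}D$. Passing to normalized sums and differences of the two halves splits $S(\mu)$ into the blocks

$$S_\pm=(1\pm\rho)\ell\ell^T+D,\qquad\text{with}\quad\mu S_\pm^{-1}\to2p_\pm xx^T.$$

The number $\sigma_\pm=1/(S_\pm^{-1})_{00}$ is the minimum of $y^TS_\pm y$ subject to $y_0=1$. By symmetry the minimizer has the form $x+s(0,1,\dots,1)^T$. Minimizing over $s$ gives

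$$\sigma_\pm=\frac\eta2-\frac{d^2}{1\pm\rho+d/k}.$$

Since $\sigma_\pm/\mu\to1/(2p_\pm)$, we conclude that

$$(1+\rho)\Big(\alpha-\frac1{p_+}\Big)=(1-\rho)\Big(\alpha-\frac1{p_-}\Big)=2\lim\frac{d^2}\mu. \tag{16}$$

The common value is nonzero, because $\alpha>2$ and $p_++p_-=1$. Also $d>0$, as it is an eigenvalue of $S_\pm$. Hence $d\asymp\sqrt\mu$. The Schur complement formula gives $\det S_\pm=\sigma_\pm d^{k-1}(d+k(1\pm\rho))$, so $\det S\asymp\mu^{k+1}$ and $\alpha=k+1=n/2$. By (16), as $\rho$ increases through $(0,1)$, $p_+$ decreases continuously from $1/2$ to $2/n$.

For the unweighted examples, let $m>2k$ and take vertices $(s,i,a)$ with $s=\pm$, $1\le i\le2k$, and $1\le a\le m$. Join $(s,i,a)$ to $(s,j,b)$ if $i\ne j$ and $\min(i,j)\le k$. Join $(+,i,a)$ to $(-,j,b)$ if $a\ne b$. Let $\hat C$ be the adjacency matrix with its diagonal entries set to $m$ for $i\le k$ and to $km$ for $i>k$.

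Partition each half into $k+1$ classes: one for each $i\le k$, and class $0$ for all $i>k$. Let $N$ have the class indicators as its columns. Then $N^T\hat CN=m^2C$ with $\rho=1-1/m$. The classes are the orbits of a group of automorphisms, so the range of $N$ is invariant under $\hat C$ and $S(\mu)$.

The orthogonal complement of this range is the sum of two invariant subspaces:

- the vectors with zero sum over $a$ for each $(s,i)$, on which $\hat C\succeq(m-2k)I$;
- the vectors independent of $a$, supported on $i>k$, and with zero sum in each half, on which $\hat C=kmI$.

Hence $S^*=\hat C$, and the optimal set is the image of the previous segment under $X\mapsto NXN^T$. Moreover $N^TSN=m^2C+I_2\otimes D$, with $D$ of the same form as before and $\eta=2\operatorname{tr}D$. Finally,

$$X(\mu)=\mu N(N^TSN)^{-1}N^T+O(\mu),\qquad\det S\asymp\det(N^TSN).$$

The preceding calculation now applies to $N^TSN$, with $m^2(1\pm\rho)$ in place of $1\pm\rho$. It gives $\alpha=k+1$ and the first equality in (16). So the balance tends to $1/(k+1)$ as $m\to\infty$, and $k$ is arbitrary. $\square$

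For $n=6$ and $\rho=5/11$, equation (16) gives the coefficients $2/5$ and $3/5$, which are also the values in the first example of [11]. Theorem A.2 shows that six vertices are necessary.

## 3. Conclusions and future work

We have examined convergence to the analytic center for two standard semidefinite relaxations.

- For the theta problem (3), it holds for all nonnegative weights exactly when the graph is perfect.
- For the Max-Cut relaxation, it holds for all weights on at most five vertices and can fail on six.

Two questions remain open here.

- Our examples have balance approaching $2/n$, while (2) gives the lower bound $1/n$. What is the best constant in each family?
- The central path depends on the formulation. Does Theorem 2.1 also hold for the formulation of $\vartheta(G,w)$ with matrices of order $n+1$?

## Appendix. Two cases of convergence to the analytic center

The first proof combines the standard clique cover bound on $\vartheta$ (see [10]) with strict complementarity in linear optimization. It uses the following theorem [4]: for a perfect graph, the set of $x\ge0$ with $x(Q)\le1$ for all cliques $Q$ is the convex hull of the indicators of the stable sets.

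**Theorem A.1.** *If $G$ is perfect and $w>0$, then (4) has a strictly complementary pair.*

*Proof.* Maximize $w^Tx$ subject to $x(Q)\le1$ for all nonempty cliques $Q$, without sign constraints. The positive part of a feasible $x$ is feasible, so all optimal solutions are nonnegative. They are therefore the convex combinations of the indicators of maximum weight stable sets. Let $\omega$ be the optimal value.

By the Goldman–Tucker theorem [9], there are an optimal $\bar x$ and multipliers $y_Q\ge0$ with

$$\sum_Qy_Q\mathbf 1_Q=w,\qquad\sum_Qy_Q=\omega,\qquad y_Q>0\iff\bar x(Q)=1.$$

With $x_0=w^Tx/\omega$, define $S\succeq0$ by $x^TSx=\omega\sum_Qy_Q(x_0-x(Q))^2$. Expanding shows that $S$ is dual feasible in (4) with $\theta=\omega$. Let $X$ be the average of $X_K$ over all maximum weight stable sets $K$. It has value $\omega$, so $(X,S)$ is optimal.

If $Sx=0$, then $x(Q)=x_0$ whenever $\bar x(Q)=1$. For small $\delta>0$, both points $\bar x\pm\delta(x-x_0\bar x)$ are then feasible for the linear problem, and hence optimal. So $x$ lies in the span of the indicators of maximum weight stable sets, which is the range of $X$. Thus the ranks of $X$ and $S$ add up to $n$. $\square$

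**Theorem A.2.** *For $n\le5$ and every real symmetric $C$, the primal central path of (15) converges to the analytic center.*

*Proof.* We may take $C=S^*$. Conjugation by a signed permutation matrix that fixes $S^*$ also fixes $X^*$ and the analytic center. If $\operatorname{rank}X^*=1$, the optimal solution is unique. By Lemma 1.1 we may assume that strict complementarity fails. This excludes $S^*=0$, for which $I$ is optimal. As $n\le5$, two cases remain.

*Case 1: $\operatorname{rank}X^*=2$.* Let the columns of $B\in\mathbb R^{n\times2}$ span the range of $X^*$. The optimal solutions are the matrices $BMB^T$ with $M\succeq0$ and unit diagonal. If three rows of $B$ are pairwise nonparallel, they determine $M$, and the optimal solution is unique.

Otherwise the rows form two classes, and the rows in each class agree up to sign. The range of $X^*$ is then spanned by two $\{0,\pm1\}$-vectors $a,b$ with complementary supports, and the optimal set is

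$$\{aa^T+bb^T+s(ab^T+ba^T):|s|\le1\}.$$

One of the two vectors, say $b$, has at most two nonzero entries. The reflection $I-2bb^T/|b|^2$ is then a signed permutation matrix. It fixes $S^*$, because $S^*b=0$, and it sends $s$ to $-s$. Hence $s=0$ at both $X^*$ and the analytic center.

*Case 2: $S^*=aa^T\ne0$.* We use the description of rank one objectives by polygons (cf. [7]). A feasible matrix with Gram vectors $v_i$ is optimal exactly when $\sum_ia_iv_i=0$. A closed polygon with side lengths $|a_i|$ exists exactly when $2|a_i|\le\sum_j|a_j|$ for all $i$, so these inequalities hold. Let $K$ be the support of $a$.

If one inequality is tight, the block of an optimal matrix indexed by $K$ is a uniquely determined matrix $X_0$. Invariance under sign changes outside $K$ then shows that $X^*$ and the analytic center both equal $X_0\oplus I$.

Suppose that all the inequalities are strict. Consider the cone of positive semidefinite matrices $M$ indexed by $K$ with $M\mathbf 1=0$. Their diagonals are the vectors of squared side lengths of closed polygons, and $(a_i^2)_{i\in K}$ is an interior point of this set. A linear map takes the relative interior of a convex set onto the relative interior of its image. So some such $M$ of rank $|K|-1$ has diagonal $(a_i^2)$. Then $(M_{ij}/(a_ia_j))\oplus I$ is optimal and has rank $n-1$, contrary to the failure of strict complementarity. $\square$

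## References

[1] W. Barrett, C. R. Johnson, and P. Tarazaga, *The real positive definite completion problem for a simple cycle*, Linear Algebra Appl., 192 (1993), pp. 3–31.

[2] S. Basu and A. Mohammad-Nezhad, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257, 2023.

[3] M. Chudnovsky, N. Robertson, P. Seymour, and R. Thomas, *The strong perfect graph theorem*, Ann. of Math., 164 (2006), pp. 51–229.

[4] V. Chvátal, *On certain polytopes associated with graphs*, J. Combin. Theory Ser. B, 18 (1975), pp. 138–154.

[5] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro, *Asymptotic behavior of the central path for a special class of degenerate SDP problems*, Math. Program., 103 (2005), pp. 487–514.

[6] M. K. de Carli Silva and L. Tunçel, *Strict complementarity in MaxCut SDP*, arXiv:1806.01173, 2018.

[7] C. Delorme and S. Poljak, *Combinatorial properties and the complexity of a max-cut approximation*, European J. Combin., 14 (1993), pp. 313–333.

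[8] D. Goldfarb and K. Scheinberg, *Interior point trajectories in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 871–886.

[9] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 53–97.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] M. Halická, E. de Klerk, and C. Roos, *On the convergence of the central path in semidefinite optimization*, SIAM J. Optim., 12 (2002), pp. 1090–1099.

[12] M. Halická, E. de Klerk, and C. Roos, *Limiting behavior of the central path in semidefinite optimization*, Optim. Methods Softw., 20 (2005), pp. 99–113.

[13] L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inform. Theory, 25 (1979), pp. 1–7.

[14] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

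[15] G. Pataki, *Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors*, arXiv:2607.12942, 2026.

[16] G. Sporre and A. Forsgren, *Characterization of the limit point of the central path in semidefinite programming*, Report TRITA-MAT-02-OS12, KTH, Stockholm, 2002.

[17] S. Sremac, H. Woerdeman, and H. Wolkowicz, *Complete facial reduction in one step for spectrahedra*, arXiv:1710.07410, 2017.
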